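# A Classification of Lévy Processes, Completely Random Measures and Sample Means with Exponential Family Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian nonparametric priors are often described as processes whose independent increments follow an exponential family. For the gamma and inverse Gaussian processes this is exact, while for the beta process it holds only infinitesimally. One might hope that families with more sufficient statistics would supply further exact examples, and with them further conjugate models. The classical characterizations of the normal, gamma and inverse Gaussian laws do not decide this, because they fix the order of the family at one or two.

We show that additional statistics produce nothing new. First, the convolution powers of a spread out or arithmetic law lie in one finite dimensional exponential family only if the law is, up to scale, normal, gamma, inverse Gaussian or Poisson. No moments are assumed, the statistics need only be measurable, and the support may vary with the parameter. This classifies the Lévy processes and completely random measures with exponential family marginals. Second, if a spread out law has a one-sided exponential moment and infinitely many of its sample means lie in one such family, then it is normal, gamma or inverse Gaussian up to an affine map. This extends Daniels' theorem on exact saddlepoint approximations to every finite order. Under the same hypotheses, the two results determine all conjugate likelihood processes in which the prior acts as a base measure or as a precision.

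## 1 Introduction

Hjort [1] obtained the beta process by adding independent beta variables along a fine grid. Finn and Kulis [2] proposed to do the same for any positive exponential family, in order to carry parametric conjugacy over to random measures with discrete or continuous likelihoods. They draw independent variables from the family, apply a sufficient statistic, weight the results by a base measure, and add. In the homogeneous case this gives

$$T_n(t)=\frac1n\sum_{i\le nt}X_i, \tag{1}$$

with the $X_i$ independent and identically distributed. They describe these processes as having increments from an exponential family.

That description raises two questions. For fixed $n$, the increments of (1) are rescaled sums of the $X_i$. For $t=1$ and growing $n$, they are sample means. When do all the sums, or all the means, stay in a single finite dimensional exponential family?

The same questions govern conjugacy. General posterior formulae for completely random measures are given in [3, 4]. When the prior serves as the base measure of the likelihood, these formulae involve the convolution powers of a fixed law, and the update stays in an exponential family only if those powers do. In practice the same few laws keep appearing. The inverse Gaussian process is used in [5] for its explicit marginals, and the explicit hierarchical examples in [6] are the gamma law and the stable law of index $1/2$.

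The closest earlier theorems concern families of very low order. Daniels [7] and Blæsild and Jensen [8] showed that the renormalized saddlepoint approximation to the sample mean is exact only for the normal, gamma and inverse Gaussian laws. This is the case in which the means form a family of order one with natural parameter $n$. The same three laws arise from structural conditions on families of order two [9, 10]. Bar-Lev and Enis [11] treated rescaled sums that stay in one natural exponential family. More recent exactness results of this kind concern prediction [12] and testing [13]. We know of no earlier classification in which the number and form of the statistics are left free.

In this paper we answer both questions for every finite order:

(i) For sums, Theorem 1 leaves four laws. Theorem 2 deduces the classification of Lévy processes and of completely random measures, the latter with no homogeneity assumption.

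(ii) For means, Theorem 3 leaves three laws. Theorem 4 combines the two answers to classify conjugate likelihood processes.

We take the question and the likelihood processes from [2], but we do not use its limit theorems. The $k$th moment of a summand of (1) carries the factor $n^{-k}$, where the computation in [2] has $n^{-1}$. For integrable $X_i$, the limit of (1) is therefore deterministic.

## 2 Statistical Preliminaries

We first fix terminology for random measures. We then express membership in an exponential family as a rank condition, and record the asymptotic expansion used in both classifications.

### 2.1 Completely random measures

A random measure $\Phi$ on a standard Borel space $S$ is *completely random* if its values on disjoint sets are independent [14]. We assume that $\Phi$ is almost surely finite and has no fixed atoms. For each $u>0$,

$$\psi_E(u)=-\log\mathbb E\,e^{-u\Phi(E)}$$

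is then a finite nonatomic measure in $E$. We put $A_0(E)=\psi_E(1)$. Concavity and monotonicity in $u$ give $\psi_E(u)\le\max(1,u)A_0(E)$.

Given $\Phi=\sum_i\omega_i\delta_{z_i}$, the *likelihood process* of [2] attaches to each $z_i$ an independent draw from a kernel $H(dx\mid\omega_i)$. A Lévy process $(L_t)$ gives two natural kernels.

- The *mass kernel* is the law of $L_\omega$. Here $\Phi$ is the base measure of the observation, so the law of the total observed in a grid cell depends only on the prior mass of that cell.
- The *precision kernel* is the law of $L_\omega/\omega$.

### 2.2 Exponential families

An exponential family consists of laws

$$P_\eta(dx)=e^{\langle\eta,T(x)\rangle-A(\eta)}\rho(dx),$$

where $\rho$ is $\sigma$-finite and $T:\mathbb R\to\mathbb R^l$ is Borel. It is *regular* if its natural parameter space is open.

Throughout, $\mu$ is a law on $\mathbb R$ other than a point mass, and $S_n=X_1+\dots+X_n$ has law $\mu^{*n}$. We call $\mu$ *spread out* if some power has a nonzero absolutely continuous part, and *arithmetic* if it is carried by some $h\mathbb Z$. In the first case, "density" means the Lebesgue density of the absolutely continuous part. In the second it means the mass function, and both $dx$ and "almost everywhere" refer to counting measure. We write $f_n$ for the density of $\mu^{*n}$.

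A law on $\mathbb Z$ is *aperiodic* if the differences of its support points generate $\mathbb Z$. Every arithmetic law has a power that is aperiodic after rescaling.

**Definition 1.** A collection of laws has *finite rank* if there is a finite dimensional space $V$ of real Borel functions such that, for the density $f$ of each member, $\log f$ agrees almost everywhere on $\{f>0\}$ with an element of $V$.

Every exponential family has finite rank: take the span of $1$, the coordinates of $T$, and the log density of $\rho$. This remains true if each member is conditioned on its own Borel set, so uniform and Pareto families are included. We always take $1\in V$.

We call a law *classical* if it is the law of $cY$, where $c\ne0$ and $Y$ has one of the following densities. Each row is a convolution semigroup in $t$. It lies in a regular family of order one, with the statistic shown.

| Law | Density at time $t$ | Statistic |
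|---|---|---|
| normal | $(2\pi t)^{-1/2}e^{-(x-bt)^2/(2t)}$ | $x^2$ |
| gamma | $x^{t-1}e^{-x}/\Gamma(t)$ | $\log x$ |
| inverse Gaussian, $b\ge0$ | $t(2\pi x^3)^{-1/2}e^{-(t-bx)^2/(2x)}$ | $1/x$ |
| Poisson | $e^{-t}t^x/x!$ | $x$ |

The case $b=0$ of the third row is the stable law of index $1/2$.

A kernel $K(t,x)$ has *rank at most $d$* if it is a sum of $d$ products $a_j(t)u_j(x)$. Equivalently, all its minors of size $d+1$ vanish. Rank is subadditive, and a bound on the rank passes to pointwise limits. Part (b) of the next lemma is the classical argument for Levi-Civita's functional equation.

**Lemma 1.**

*(a) Let $V$ be a finite dimensional space of functions modulo null sets. A sequence in $V$ that converges almost everywhere to a finite limit converges in $V$.*

*(b) Let $F$ be real analytic on an interval in $(0,\infty)$, and let $ab\neq0$. If $F(t^ax^b)$ has finite rank on an open rectangle, then $F$ is annihilated by a nonzero polynomial in $z\,d/dz$. Equivalently, $F(e^s)$ is an exponential polynomial.*

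*Proof.* (a) If the sequence were unbounded, normalizing it would give a unit vector of $V$ that vanishes almost everywhere. So it is bounded, and each limit point equals the pointwise limit.

(b) On some interval, the small translates of $F(e^s)$ span a finite dimensional space. This space is closed under pointwise limits, so it contains all the derivatives of $F(e^s)$. They are therefore linearly dependent. ∎

### 2.3 Saddlepoint expansions

We say that $\mu$ *has an exponential moment* if $\kappa(\theta)=\log\int e^{\theta x}\mu(dx)$ is finite for some $\theta\ne0$. Every law on $[0,\infty)$ has one. Let $M$ be the image under $\kappa'$ of the interior of $\{\kappa<\infty\}$. For $m\in M$ define

$$\kappa'(\theta_m)=m,\qquad I(m)=m\theta_m-\kappa(\theta_m),\qquad v(m)=\kappa''(\theta_m)=1/I''(m).$$

Define the series $B(m,w)=w+\sum_{j\ge2}b_j(m)w^j$ by

$$\kappa(z)-mz+I(m)=\tfrac12w^2,\qquad z=\theta_m+v(m)^{-1/2}B(m,w). \tag{2}$$

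Define $c_1,c_2,\dots$ by the formal identity

$$\exp\Big(\sum_{k\ge1}c_ky^k\Big)=1+\sum_{k\ge1}(-1)^k(2k+1)!!\,b_{2k+1}y^k. \tag{3}$$

All of these coefficients are analytic on $M$. We need Daniels' expansion [15] without any boundedness assumption on the density.

**Lemma 2.** *Let $\mu$ be spread out, with an exponential moment. For almost every $m\in M$ and every $K$,*

$$\log f_n(nm)=-nI(m)-\tfrac12\log\big(2\pi n\,v(m)\big)+\sum_{k=1}^Kc_k(m)n^{-k}+O(n^{-K-1}). \tag{4}$$

*If $\mu$ is aperiodic instead, then (4) holds for each rational $m\in M$, along those $n$ for which $nm\in\mathbb Z$.*

*Proof.* For small $\zeta>0$, consider

$$\frac1{2\pi i}\int_{\theta_m-i\zeta}^{\theta_m+i\zeta}e^{n(\kappa(z)-mz)}\,dz .$$

By the substitution (2) and Laplace's method, its logarithm has the expansion (4). It remains to show that $f_n(nm)$ differs from this integral by $O(e^{-nI(m)-\varepsilon n})$ for some $\varepsilon>0$.

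Write $\hat\sigma(z)=\int e^{zx}\sigma(dx)$. In the aperiodic case the claim follows by Fourier inversion, since $|\hat\mu(\theta+i\xi)|<\hat\mu(\theta)$ for $0<|\xi|\le\pi$.

In the spread out case write $\mu^{*q}=\sigma+\tau$, where $\tau\geq0$ and $\sigma\ne0$ has a bounded, compactly supported density. For $n=qj+r$ with $0\le r<q$, expand

$$\mu^{*n}=\mu^{*r}*(\sigma+\tau)^{*j}=G_n+R_n,$$

where $R_n$ collects the terms with at most one factor $\sigma$. Uniformly for $m$ in a compact interval $U\subset M$,

$$\hat R_n(\theta_m)\le Ce^{n\kappa(\theta_m)-\varepsilon n}. \tag{5}$$

On the line $z=\theta_m+i\xi$ we have

$$|\hat G_n(z)|\le Cj^2|\hat\sigma(z)|^2\big(|\hat\sigma(z)|+\hat\tau(\theta_m)\big)^{j-2}.$$

Here $\hat\sigma$ is square integrable in $\xi$, and $\sup_{|\xi|\ge\zeta}|\hat\sigma(z)|<\hat\sigma(\theta_m)$. Fourier inversion and (5) prove the claim for the density of $G_n$.

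Let $r_n$ be the density of $R_n$. Cover $U$ by $O(n)$ intervals of length $1/n$. On the interval containing $m'$ we have $nI(m)=n\theta_{m'}m-n\kappa(\theta_{m'})+O(1)$. Hence (5) gives

$$\int_Ue^{nI(m)}r_n(nm)\,dm=O(e^{-\varepsilon n}).$$

Multiplying by $e^{\varepsilon n/2}$ and summing over $n$ shows that $r_n(nm)=O(e^{-nI(m)-\varepsilon n/2})$ for almost every $m$. ∎

## 3 Sums with exponential family laws

This section has three parts. We first show that finite rank forces an exponential moment, so that Lemma 2 applies. We then classify convolution powers, and finally pass to processes on a bounded domain.

### 3.1 Excluding heavy tails

Without an exponential moment, $f_n$ becomes locally flat as $n$ grows. We prove this by the ratio limit method of Chung and Erdős [16]; see also Stone [17]. In a finite dimensional space, local flatness controls the tails as well. It makes them heavier than the tails of a finite sum can be.

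**Lemma 3.** *Let $\mu$ be spread out or aperiodic. If $\{\mu^{*n}:n\ge1\}$ has finite rank, then $\mu$ has an exponential moment.*

*Proof.* Suppose not. Then the support of $\mu$ is unbounded in both directions.

*Step 1: a lower bound.* Some power of $\mu$ has density bounded below on an interval, or on two consecutive integers in the aperiodic case. Higher powers have this property on arbitrarily long intervals. Convolution with $\mu$ moves such an interval by any chosen support point, with an arbitrarily small loss at the ends. Using support points of either sign, we can move a long interval over $[-2,2]$.

After replacing $\mu$ by a power, we therefore have $f_1\ge c$ on $[-2,2]$ for some $c\in(0,1)$. By induction,

$$f_k\ge c^k\quad\text{on }[-k-1,k+1]. \tag{6}$$

Cramér's theorem on $\mathbb R$ requires no moments [18, Theorem 2.2.3], and here its rate function is identically zero. Thus $\mathbb P(|S_j|<\varepsilon j)=e^{-o(j)}$ for each $\varepsilon>0$. Take $k=\lceil2\varepsilon n\rceil$ and $j=n-k$. Then (6) gives $f_n\ge c^ke^{-o(n)}$ on $[-\varepsilon n,\varepsilon n]$. Since $\varepsilon$ is arbitrary,

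$$f_n(x)\ge e^{-o(n)}\quad\text{for almost every }x. \tag{7}$$

*Step 2: flatness.* Fix $0<|h|\le1$, with $h=\pm1$ in the aperiodic case, and put $\beta=(\delta_0+\delta_h)/2$. By Step 1 we can write $\mu=p\,\beta*\sigma+(1-p)\tau$, with $p>0$ and probability laws $\sigma,\tau$. So $\mu^{*n}$ is a mixture of translates of $\beta^{*k}$, where $k$ is binomial with parameters $n$ and $p$.

The inequality $\binom k{j-1}>(1+\varepsilon)\binom kj$ requires $j>\frac{1+\varepsilon}{2+\varepsilon}(k+1)$. By Hoeffding's inequality, the positive part of $\delta_h*\beta^{*k}-(1+\varepsilon)\beta^{*k}$ has mass at most $Ce^{-\gamma k}$, for some $\gamma>0$. Consequently

$$\int\big(f_n(x-h)-(1+\varepsilon)f_n(x)\big)^+dx\le C(1-p+pe^{-\gamma})^n.$$

The integrand is therefore exponentially small in $n$ for almost every $x$. Using (7) and both signs of $h$, we get $f_n(x+h)/f_n(x)\to1$ almost everywhere. By iteration this holds for every shift $h$.

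Let $u_n\in V$ represent $\log f_n$. By Fubini's theorem there is an $x_0$ such that $u_n-u_n(x_0)\to0$ almost everywhere. Choose a basis $1,u_{n_1},\dots,u_{n_d}$, with all $n_i\ge2$, for the span of $1$ and $\{u_n:n\ge2\}$ modulo null sets. By Lemma 1(a) we can fix an $n\ge2$ such that

$$u_n=e_0+\sum_{i=1}^de_iu_{n_i},\qquad\sum_{i=1}^d|e_i|\le\tfrac12. \tag{8}$$

*Step 3: the tails.* Let $J_k=[k,k+1)$ and $q_k=\mu(J_k)$, and suppose $q_k>0$. For $i\ge2$, (6) gives $f_i\ge c^{i-1}q_k$ on $J_k$. Together with Jensen's inequality, this yields

$$\log q_k+(i-1)\log c\ \le\ \int_{J_k}u_i\,dx\ \le\ \log\mu^{*i}(J_k)\ \le\ 0 .$$

Integrating (8) over $J_k$, we find a constant $c'>0$ such that

$$\mu^{*n}(J_k)\ge c'\sqrt{q_k}\qquad\text{for all }k\in\mathbb Z. \tag{9}$$

Put $Y_i=|\lfloor X_i\rfloor|$, and write $G(j)=\mathbb P(Y_1\ge j)=e^{-ja_j}$ for $j\geq1$. The $a_j$ are positive, and $\liminf a_j=0$ because there is no exponential moment. So $a_j=\min_{i\le j}a_i$ for infinitely many $j$. For these $j$,

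$$\mathbb E\,e^{a_j(Y_1\wedge j)}=1+(1-e^{-a_j})\sum_{i=1}^je^{ia_j}G(i)\le1+ja_j .$$

Sum (9) over $|k|\ge j$. Since $|\lfloor S_n\rfloor|\le n+\sum_iY_i$, Markov's inequality gives

$$c'\sqrt{G(j)}\le\mathbb P\Big(\sum_{i=1}^n(Y_i\wedge j)\ge j-n\Big)\le e^{na_1}G(j)\big(1-\log G(j)\big)^n.$$

This is impossible, because $n$ is fixed and $0<G(j)\to0$. ∎

### 3.2 The classification of convolution powers

We can now state the first main result. The two leading terms of (4) will force a power variance function. The coefficient of $\log n$ will then exclude all but four powers.

**Theorem 1.** *Let $\mu$ be spread out or arithmetic. The following are equivalent:*

1. *for some $n_0$, the laws $\mu^{*n}$ with $n\ge n_0$ have finite rank;*
2. *all the laws $\mu^{*n}$ belong to one finite dimensional exponential family;*
3. *$\mu$ is classical.*

*Proof.* The table in Section 2.2 shows that 3 implies 2, and clearly 2 implies 1. Assume 1.

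Classical characteristic functions have no zeros, so a convolution root of a classical law is classical. We may therefore replace $\mu$ by a rescaled power. Thus we assume that $n_0=1$, and that $\mu$ is aperiodic if it is arithmetic. By Lemma 3 it has an exponential moment. After a reflection, $M$ meets $(0,\infty)$.

*Step 1: the variance function is a power.* Choose an open rectangle of positive pairs $(t,y)$ on which $y/t\in M$, and let $N$ tend to infinity through the factorials. Restrict $t$ to the rationals. Restrict $y$ to a suitable set of full measure, or to the rationals in the aperiodic case. With $u_n\in V$ representing $\log f_n$, Lemma 2 gives

$$u_{Nt}(Ny)=-NtI(y/t)-\tfrac12\log(2\pi Nt)-\tfrac12\log v(y/t)+o(1).$$

The left side has rank at most $d=\dim V$. Dividing by $N$ shows that $tI(y/t)$ has rank at most $d$. Moving the first two terms to the left then shows that $\log v(y/t)$ has rank at most $2d+1$. By continuity, both bounds hold on the whole rectangle.

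By Lemma 1(b), $P(s)=I(e^s)$ and $Q(s)=\log v(e^s)$ are exponential polynomials. The identity $I''=1/v$ becomes

$$P''(s)-P'(s)=e^{2s-Q(s)},$$

and it extends to all complex $s$. The left side is thus an entire function of exponential type with no zeros. By Hadamard's factorization theorem, $Q$ is affine. Hence $v(m)=Cm^p$ on an interval, for some real $p$.

*Step 2: the densities.* We solve $\kappa''=C(\kappa')^p$, which leads to the Tweedie laws [11]. The cases $p=1$ and $p=2$ give scaled Poisson and gamma laws. Otherwise,

$$\kappa(\theta)=a|\theta-\theta_0|^\alpha+b,\qquad\alpha=\frac{2-p}{1-p}\notin\{0,1\},$$

on an interval that lies to the left of $\theta_0$ if $\alpha<1$, and to its right if $\alpha>1$.

The measure $\tilde\mu(dx)=e^{\theta_0x-b}\mu(dx)$ has Laplace transform $\exp(a|\theta|^\alpha)$ on the whole corresponding half line. This is because the transform of a positive measure is singular at each finite endpoint of its domain. If $\alpha>2$, letting $\theta\downarrow0$ would make $\tilde\mu$ a probability law of variance zero. So $\alpha\le2$.

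In the remaining cases $\mu$ is spread out. For $x>0$, the density of $\tilde\mu^{*n}$ has the form $W(z)/x$, where

$$
\begin{aligned}
\alpha<1:&\qquad z=nx^{-\alpha}, & W(z)&=\sum_{k\ge1}\frac{(az)^k}{k!\,\Gamma(-k\alpha)};\\
1<\alpha\le2:&\qquad z=n^{-1/\alpha}x, & W(z)&=z\,g(z).
\end{aligned}
$$

For $\alpha<0$ this is termwise inversion of the Laplace transform. For $0<\alpha<1$ it is the series for the positive stable density. In the second line, $g$ is the stable density of $\tilde\mu$, which is entire and positive on $\mathbb R$. See [19, Section XVII.6] and [20] for these facts. In every case $W(z)/z$ is entire and is strictly positive on $[0,\infty)$.

*Step 3: the index.* The kernel $\log W(z)$ has finite rank in $(n,x)$, since tilting adds only $1$ and $x$ to $V$. Multiplying $n$ by a constant can be undone by rescaling $x$. So the rank bound extends from integer $n$ to positive rational $n$, and by continuity to all $n>0$.

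By Lemma 1(b), $\log(W(z)/z)$ is annihilated by a nonzero polynomial in $z\,d/dz$. This function is analytic at $0$, and such an operator annihilates only finitely many monomials. Therefore

$$\log W(z)=\log z+\Pi(z),\qquad z>0, \tag{10}$$

for a polynomial $\Pi$.

Fix $m>0$ at which (4) holds, and put $x=nm$. Then $z$ is a constant multiple of $n^{1/r}$, where $r=1/(1-\alpha)$ if $\alpha<1$ and $r=\alpha/(\alpha-1)$ if $\alpha>1$. Along this sequence $z\to\infty$, and (4) gives

$$\log W(z)=C'z^r+\tfrac r2\log z+O(1).$$

Comparing with (10), we get $\Pi(z)-C'z^r=(\frac r2-1)\log z+O(1)$. A finite linear combination of real powers is either bounded at infinity or grows like a power. So $r=2$, which means $\alpha=1/2$ or $\alpha=2$. These are the inverse Gaussian and normal laws. ∎

### 3.3 Lévy processes and completely random measures

Theorem 1 applies at once to a Lévy process on $[0,\infty)$. A prior on a bounded domain offers no large convolution powers, and it need not be homogeneous. For regular families, analytic continuation removes the first difficulty and Lyapunov's convexity theorem removes the second.

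**Theorem 2.** *Let $\{P_\eta\}$ be a regular exponential family. Assume that $\rho$ is not concentrated at one point, and that it either has a nonzero absolutely continuous part or is carried by some $h\mathbb Z$.*

*(a) If the marginals $\mu_t$ of a Lévy process belong to the family for all $t$ in some open interval, then they are classical.*

*(b) Let $\Phi$ be a nonzero completely random measure as in Section 2.1. Suppose the law of $\Phi(E)$ belongs to the family whenever $A_0(E)>0$. Then there is a single scaled gamma, inverse Gaussian or Poisson semigroup $(\mu_t)$ such that $\Phi(E)$ has law $\mu_{A_0(E)}$ for every $E$.*

*Proof.* We take the family to be minimal. Then $\eta\mapsto P_\eta$ is injective and is analytic in total variation.

(a) Write $\mu_t=P_{\eta(t)}$. By Baire's theorem, $\eta(t)$ stays in a compact set on some subinterval, and it is therefore continuous there. Fix an interior point $t_0$ of that subinterval.

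The derivative of $P_\eta$ in any nonzero direction is a nonzero signed measure. Hence finitely many of the functions $\int\cos(\xi x)\,dP_\eta$ and $\int\sin(\xi x)\,dP_\eta$ form analytic coordinates near $\eta(t_0)$. Along $\mu_t$ these coordinates are analytic in $t$, by the Lévy–Khintchine formula. Thus $t\mapsto\mu_t$ is analytic in total variation near $t_0$. Convolving with $\mu_{t-t_0}$ shows that it is analytic at every $t\ge t_0$.

Taking densities is a linear contraction into $L^1(dx)$. Summing the resulting power series pointwise, about countably many centers, gives versions $f_t(x)$ that are analytic on $t\ge t_0$ for all $x$ outside a null set. For $t$ near $t_0$ they have the exponential family form. So for each such $x$, either $f_t(x)$ vanishes identically or it is positive near $t_0$.

For points of the second kind, the germs at $t_0$ of $\log f_t(x)$ span a finite dimensional space. Choose points $x_1,\dots,x_d$ that give a basis. Then, near $t_0$,

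$$\log|f_t(x)|=\sum_{j=1}^dw_j(x)\log|f_t(x_j)|, \tag{11}$$

with Borel coefficients $w_j$. The corresponding identity between logarithmic derivatives continues meromorphically to a connected complex neighborhood of $[t_0,\infty)$. Removing the isolated zeros of these functions leaves the neighborhood connected. So (11) holds at every $t\ge t_0$ at which none of them vanishes.

Choose $\tau>t_0$ close to $t_0$ so that no multiple $n\tau$ is a zero of any $f_t(x_j)$. By (11), the powers of $\mu_\tau$ have finite rank, and Theorem 1 applies.

(b) The Borel sets, modulo null sets, form a complete metric space under $A_0(E\triangle F)$. The law of $\Phi(E)$ is weakly continuous in $E$. Exhaust the parameter space by compact sets $K_j$, and let $\mathcal F_j$ be the closed class of sets $E$ for which this law has its parameter in $K_j$. By Baire's theorem, the interiors of the $\mathcal F_j$ have dense union.

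Let $E$ be interior to $\mathcal F_j$, and let $t<1$ be close to $1$. By Lyapunov's theorem, the range of a finite nonatomic $\mathbb R^k$-valued measure is convex. So there are sets $E_k\subset E$ with

$$\psi_{E_k}(u)=t\,\psi_E(u),\qquad u=1,\dots,k.$$

Since $A_0(E\setminus E_k)=(1-t)A_0(E)$, all the $E_k$ belong to $\mathcal F_j$. A limit point of their parameters gives a member of the family whose Laplace transform equals $e^{-t\psi_E}$ at every positive integer, and hence everywhere. By part (a), the law of $\Phi(E)$ is classical.

For a dense class of sets $E$, then, $\psi_E(u)$ is proportional to one of

$$\log(1+u/b)\ \ (b>0),\qquad\sqrt{u+b}-\sqrt b\ \ (b\ge0),\qquad1-e^{-bu}\ \ (b>0). \tag{12}$$

Normalize these functions at $u=1$. Their only further pointwise limits on $u>0$ are $u$ and $1$. The first would make $\Phi(E)$ deterministic, and the second would make it infinite with positive probability. So (12) covers every $E$ with $A_0(E)>0$.

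The corresponding Lévy measures are multiples of $x^{-1}e^{-bx}dx$, $x^{-3/2}e^{-bx}dx$ and $\delta_b$, which are linearly independent. The identity $\psi_S=\psi_E+\psi_{S\setminus E}$ therefore forces every $\psi_E$ to be proportional to $\psi_S$. ∎

## 4 Sample means and conjugate likelihood processes

We first explain why means need a different method, and prove the rigidity lemma on which that method rests. We then classify means and apply both classifications to conjugacy.

### 4.1 Known results and the new difficulty

The renormalized saddlepoint approximation can be exact only if every $c_k$ in (4) is constant. The classical theorem [7, 8] can therefore be approached through explicit differential equations of low order for $v$. Finite rank will tell us only that the $c_k$ span some finite dimensional space, which does not constrain any particular coefficient. The argument of Section 3.2 does not help either, because the leading terms $nI(m)$ and $\log v(m)$ always have finite rank in $(n,m)$.

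We use all the coefficients together. Differentiating (2) in $w$ and in $m$ gives $w\,\partial_mz=(z-\theta_m)\,\partial_wz$. This is a form of the classical shock wave equation, associated with Darboux, for the intersection of a curve with a moving line. With $D=\sqrt v\,d/dm$, it becomes

$$B\,\partial_wB=w\,(1+DB+3b_2B),\qquad b_2=-\tfrac13(v^{1/2})'. \tag{13}$$

Comparing coefficients gives

$$
\begin{aligned}
Db_2&=4b_3-b_2^2,\\
Db_j&=(j+2)b_{j+1}+(j-1)b_2b_j+\frac{j+2}2\sum_{i=3}^{j-1}b_ib_{j+2-i}\qquad(j\ge3).
\end{aligned} \tag{14}
$$

In particular,

$$b_3=-\tfrac18v^{2/3}(v^{1/3})''. \tag{15}$$

The next lemma treats expansions that terminate. A related rigidity question, for finite stationary phase expansions, is studied by Agranovsky [21].

**Lemma 4.** *Let $b_2(s),b_3(s),\dots$ be holomorphic in a disc $\Delta$ about $0$, and suppose they satisfy (14) with $D=d/ds$. Define $c_k$ by (3). If $c_k\equiv0$ for all large $k$, then $b_j\equiv0$ for all $j\ge3$.*

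*Proof.* The formal series $B$ satisfies the differential equation in (13). Let $B_-$ and $B_+$ be its odd and even parts in $w$. The left side of (3) is the exponential of a polynomial, so $|b_{2k+1}|\le C/(2k+1)!!$ locally uniformly in $s$. Hence $B_-$ is holomorphic on $\Delta\times\mathbb C$.

The even part of (13) is

$$\partial_w(B_-B_+)=w\,(\partial_sB_-+3b_2B_-).$$

So $B_-B_+$ is also holomorphic on $\Delta\times\mathbb C$. It follows that $B$ is the Taylor series of a meromorphic solution of (13) on that domain.

The poles of $B$ lie in $\{B_-=0\}$. This set contains no line $s=\text{constant}$, because $B_-=w+O(w^3)$. If there were poles, then near a generic one we could write $B=g(s,w)(w-w_0(s))^{-q}$, with $g$ nonvanishing and $q\ge1$. The left side of (13) would have a pole of order $2q+1$, and the right side a pole of order at most $q+1$. Therefore $B$ is holomorphic on $\Delta\times\mathbb C$.

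Fix $r>0$ with $\{|s|\le2r\}\subset\Delta$. For $R\ge1$ put

$$L_i=1+\max\big\{|B(s,w)|:\ |s|\le(2-2^{-i})r,\ |w|\le R\big\}.$$

Integrate (13) in $w$, and bound $\partial_sB$ by Cauchy's estimate. This gives $L_i^2\le C2^iR^2L_{i+1}$, with $C$ independent of $i$ and $R$. For fixed $R$ the $L_i$ are bounded, so iteration yields

$$L_0\le\prod_{i\ge0}(C2^iR^2)^{2^{-i-1}}=2CR^2.$$

By Liouville's theorem, $B$ has degree at most two in $w$. ∎

### 4.2 The classification of sample means

To pass from terminating expansions to finite rank, we study the algebraic variety defined by all relations among the $b_j$. At infinity on this variety the expansion terminates, and Lemma 4 forces the variety to have dimension at most one. A growth computation on the resulting curve completes the proof.

**Theorem 3.** *Let $\mu$ be spread out, with an exponential moment. The following are equivalent:*

1. *the laws of $S_n/n$ have finite rank along some infinite set of $n$;*
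2. *the functions $c_1,c_2,\dots$ span a finite dimensional space on $M$;*
3. *$\mu$ is an affine image of a normal, gamma or inverse Gaussian law.*

*In that case the laws of all the $S_n/n$ lie in an exponential family of order one.*

*Proof.* Under 3, the densities in Section 2.2 give the last assertion, and hence 1.

Assume 1. By Lemma 2, along the given set of $n$ there are elements of $V$ that have the expansion (4) almost everywhere on $M$. Divide by $n$ and apply Lemma 1(a) to see that $I\in V|_M$. Subtracting terms one at a time shows in the same way that $\log v,c_1,c_2,\dots$ belong to $V|_M$. These functions are continuous, so 2 follows.

Now assume 2. Choose $K\ge1$ and constants $\lambda_{ki}$ such that

$$c_k=\sum_{i=1}^K\lambda_{ki}c_i\qquad\text{for all }k>K. \tag{16}$$

It suffices to prove that $b_2$ is constant or that $b_3\equiv0$. Indeed, by (13) and (15), either $v^{1/2}$ or $v^{1/3}$ is then affine. These are exactly the variance functions of the laws in 3.

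*Step 1: the variety.* Regard the $b_j$ as indeterminates, and grade the ring $\mathcal R=\mathbb C[b_2,b_3,\dots]$ by $\deg b_j=j-1$. Equations (14) define a derivation $D$ of $\mathcal R$ that raises degrees by one. By (3), $c_k$ is homogeneous of degree $2k$. It is a nonzero multiple of $b_{2k+1}$ plus a combination of products of two or more of $b_3,b_5,\dots,b_{2k-1}$.

Let $\mathfrak p$ be the ideal of polynomials that vanish on the actual functions $b_j(m)$. It is stable under $D$. It is also prime, since these functions are analytic on an interval.

Put $N=2K+2$. The case $k=K+1$ of (16) expresses $b_{N+1}$ modulo $\mathfrak p$ as a polynomial in $b_2,\dots,b_N$. Applying $D$ repeatedly, we see that each $b_j$ is congruent to a polynomial in $b_2,\dots,b_N$ whose terms have degree at most $j-1$. Thus $\mathcal R/\mathfrak p$ is the coordinate ring of an irreducible affine variety $Z\subset\mathbb C^{N-1}$.

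*Step 2: behavior at infinity.* For $p\in Z$ put $|p|=\max_{2\le j\le N}|b_j(p)|^{1/(j-1)}$. Take any sequence in $Z$ with $|p|\to\infty$. By Step 1, each rescaled coordinate $b_j(p)/|p|^{j-1}$ is bounded. Along a subsequence they converge to a sequence $p^*=(b_j^*)$ with $|p^*|=1$.

Apply $D^i$ to (16), divide by $|p|^{2k+i}$, and take the limit. The right side has lower degree, so

$$(D^ic_k)(p^*)=0\qquad(k>K,\ i\ge0). \tag{17}$$

The map $F\mapsto\sum_i(D^iF)(p^*)s^i/i!$ is a ring homomorphism from $\mathcal R$ to $\mathbb C[[s]]$ that turns $D$ into $d/ds$. The images $b_j^*(s)$ therefore satisfy (14). By (17), their coefficients $c_k$ vanish for $k>K$.

Use $c_{K+1}=0$ to eliminate $b_{N+1}^*$. Then $b_2^*(s),\dots,b_N^*(s)$ solve an autonomous polynomial system of differential equations, so they converge in a disc. By (14), all later $b_j^*(s)$ converge in the same disc. Lemma 4 now gives $b_j^*=0$ for $j\ge3$, and hence $|b_2^*|=1$. Since the sequence was arbitrary,

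$$|b_2(p)|\to\infty\quad\text{and}\quad b_3(p)/b_2(p)^2\to0\qquad\text{as }p\to\infty\text{ in }Z. \tag{18}$$

In particular, the fibers of $b_2$ on $Z$ are bounded complex algebraic sets, so they are finite. Hence $\dim Z\le1$.

*Step 3: growth along a branch.* Suppose that $x=b_2$ is not constant and that $b_3\not\equiv0$. Then $Z$ is a curve. On its compact Riemann surface, $b_3$ is holomorphic away from the points at infinity. It cannot vanish at all of those points, since it would then be holomorphic everywhere and hence zero.

Choose a point at infinity where $b_3$ does not vanish, and expand there in Puiseux series in $1/x$. By (18),

$$b_3\sim\beta_3x^\gamma,\qquad\beta_3\ne0,\qquad0\le\gamma<2.$$

The function field of $Z$ is algebraic over $\mathbb C(x)$, so on this field $D=(4b_3-x^2)\,d/dx$. We claim that for all $j\ge3$,

$$b_j\sim\beta_jx^{\gamma+j-3},\qquad\beta_{j+1}=-\frac{\gamma+2j-4}{j+2}\,\beta_j\ne0. \tag{19}$$

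Suppose the asymptotic formula holds up to index $j$. Then

$$Db_j-(j-1)xb_j=-(\gamma+2j-4)\beta_jx^{\gamma+j-2}+o(x^{\gamma+j-2}),$$

and $\gamma+2j-4>0$. The sum in (14) is $O(x^{2\gamma+j-4})$, which is negligible because $\gamma<2$. This proves (19) by induction.

By (19), a product of $\ell$ of the $b_j$ with $j\ge3$, of total degree $2k$, has order $x^{2k+\ell(\gamma-2)}$. The linear term therefore dominates in $c_k$, and $c_k$ has exact order $x^{2k+\gamma-2}$. These orders strictly increase with $k$, which contradicts (16). ∎

### 4.3 Conjugacy

In [2, 3], conjugacy means that the Lévy densities of the prior and posterior belong to one exponential family, which may be improper. We need only a weak form of this property, involving one prior and one observation.

**Definition 2.** A kernel $H$ is *finitely conjugate* if it has densities $h(x\mid\omega)$ with respect to a $\sigma$-finite measure, and there are a finite dimensional space $\mathcal W$ of functions on $(0,\infty)$, an element $w_*\in\mathcal W$, and a Borel map $x\mapsto w_x\in\mathcal W$ such that

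$$h(x\mid\omega)\,e^{w_*(\omega)}=e^{w_x(\omega)}\qquad\text{whenever }h(x\mid\omega)>0.$$

**Theorem 4.** *Let $(L_t)$ be a Lévy process, and let $\mu$ be the law of $L_1$.*

*(a) Suppose $\mu$ is spread out or arithmetic. The mass kernel is finitely conjugate if and only if $\mu$ is classical.*

*(b) Suppose $\mu$ is spread out, with an exponential moment. The precision kernel is finitely conjugate if and only if $\mu$ is an affine image of a normal, gamma or inverse Gaussian law.*

*Proof.* Where $h(x\mid n)>0$, we have $\log h(x\mid n)=w_x(n)-w_*(n)$. As a function of $x$, this is a linear combination of $1$ and the coordinates of $w_x$. So the laws $H(\cdot\mid n)$ have finite rank, and Theorems 1 and 3 give necessity.

Conversely, for the listed laws the densities in Section 2.2 show that $\log h(x\mid\omega)$ is a finite sum of products of a function of $x$ and a function of $\omega$. Let $\mathcal W$ be the span of the latter functions and any chosen $w_*$. ∎

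## 5 Examples

We write out the conjugate models allowed by Theorem 4(a), apply the theorems to familiar constructions, and show why the main hypotheses are present.

### 5.1 The four conjugate likelihood processes

Let the prior be purely atomic, with Lévy measure $\ell(\omega)\,d\omega\,G_0(dz)$. Here $G_0$ is finite and diffuse, and $\int(1\wedge\omega)\ell(\omega)\,d\omega<\infty$. Observe $n$ conditionally independent likelihood processes.

By the marking theorem for Poisson processes [14], the weights of the observed atoms are independent under the posterior. At an atom with observed values $x_1,\dots,x_n$, the weight has density proportional to $\ell(\omega)$ times the factor below.

| Mass kernel | Posterior factor |
|---|---|
| Poisson | $\omega^{\sum x_i}e^{-n\omega}$ |
| gamma | $\Gamma(\omega)^{-n}\exp\big(\omega\sum\log x_i\big)$ |
| inverse Gaussian | $\omega^n\exp\big(nb\omega-\tfrac12\omega^2\sum x_i^{-1}\big)$ |
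| normal | $\omega^{-n/2}\exp\big(-\tfrac12nb^2\omega-\tfrac1{2\omega}\sum x_i^2\big)$ |

In the Poisson case, the unobserved atoms have Lévy density $e^{-n\omega}\ell(\omega)$. In the three continuous cases every atom is observed. Computations of this kind are standard [3, 4, 6]. The new conclusion is that the table is complete, up to rescaling $x$ and $\omega$.

### 5.2 The beta and generalized gamma processes

A subordinator with an infinite, absolutely continuous Lévy measure has absolutely continuous marginals [22, Theorem 27.7]. By Theorem 1, no finite dimensional exponential family contains all the increments of a homogeneous beta process on $[0,\infty)$. The same holds for the generalized gamma process, with Lévy density $x^{-1-\sigma}e^{-bx}$ and $0\le\sigma<1$, unless $\sigma$ is $0$ or $1/2$.

Now take $X_i=-\log U_i$ in (1), where $U_i$ is beta$(a,b)$. Up to sign, this is the sufficient statistic construction for the beta family. The density of $X_i$ is proportional to $e^{-ax}(1-e^{-x})^{b-1}$. By Theorems 1 and 3, the sums, and likewise the means, stay in one exponential family exactly when $b=1$.

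### 5.3 The role of the hypotheses

*Other singular laws.* Let $\mu$ be the law of $N+\sqrt2N'$, where $N$ and $N'$ are independent Poisson variables of mean one. Then

$$\mu^{*n}\{j+k\sqrt2\}=e^{-2n}\,\frac{n^{j+k}}{j!\,k!},$$

so the powers lie in a family of order one. Thus Theorem 1 fails for some laws that are neither spread out nor arithmetic.

*Means without an exponential moment.* All sample means of a Cauchy law have the same distribution. So the moment condition cannot be dropped from Theorem 3. It is automatic for the positive variables considered in [2].

*Intervals in place of Borel sets.* Let $(G_t)$ be a standard gamma process, and put $\Phi(s,t]=\log(G_t/G_s)$ for $1\le s<t\le2$. This defines a completely random measure, and $e^{-\Phi(s,t]}$ is beta$(s,t-s)$. The masses of intervals therefore lie in a regular family of order two, although $\Phi$ is not on our list. So Theorem 2(b) would be false if its hypothesis were imposed only on intervals.

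## 6 Conclusion and future work

We have determined when sums and averages of independent, identically distributed variables remain in an exponential family of any finite order. Under the stated hypotheses, four laws occur for sums and three for averages, and a single statistic already suffices for each. The same lists give the completely random measures with regular exponential family marginals, and the conjugate likelihood processes of mass and precision type.

Three problems remain open here. The first is to classify the additive processes whose interval increments lie in one exponential family; the last example shows that this list is longer. The second is to decide whether Cauchy laws are the only exceptions to Theorem 3 when there is no exponential moment. The third concerns vector valued processes. There the answer cannot be a finite list: if $G$ is a gamma process and $L$ is any independent Lévy process, the marginals of $(G_t,L_{G_t})$ form an exponential family with statistic $\log G_t$.
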